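# Optimal Stopping of Markov Processes with Nonlinear Approximation Architectures: Hilbert Space Theory, a Convergent Least-Squares Algorithm, and Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tsitsiklis and Van Roy proved convergence and error bounds for an algorithm that approximates the Q-function of a discounted ergodic stopping problem within a linear subspace. This paper removes linearity. The architecture may be any family of functions that depends continuously on a parameter in a compact set and has a square-integrable envelope. Given a routine that solves least-squares problems over this family with vanishing error, an algorithm that averages fits to amplified temporal differences converges almost surely along one trajectory. The limit is the unique solution of a fixed-point equation. If $\epsilon$ is the distance from the Q-function to the family and $\alpha$ is the discount factor, the error of the limit is at most $\epsilon/\sqrt{1-\alpha}$, and its stopping time loses at most $\epsilon/(1-\alpha)$. Among rules that use only the law of one transition, the best approximation factors are determined exactly for a mixture, a random member, and a single member of the family. For finite families, bounded functions, and a mixing process, a finite-sample bound is proved that tolerates imperfect fits.

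**Index Terms**—Aggregation, dynamic programming, nonlinear function approximation, optimal stopping, stochastic approximation.

## I. INTRODUCTION

An optimal stopping problem is solved once one knows the value $Q^*$ of continuing at each state. In high dimensions this function has to be approximated. Tsitsiklis and Van Roy [20, Th. 2] showed that, under stability and step size conditions, a temporal-difference algorithm with fixed basis functions converges almost surely to the unique solution $\Phi r^*$ of a projected Bellman equation. With $\epsilon$ the distance from $Q^*$ to the span of the basis functions, the limit and its stopping time $\tilde\tau$ satisfy

$$\|\Phi r^*-Q^*\|_\pi\le\frac{\epsilon}{\sqrt{1-\alpha^2}},\qquad E[J^*(x_0)]-E[J^{\tilde\tau}(x_0)]\le\frac{2\epsilon}{(1-\alpha)\sqrt{1-\alpha^2}}.\tag{1}$$

The strength of this theorem is that only one function, $Q^*$, has to be well approximated.

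Later work added least-squares algorithms [24], finite-time bounds [5], and a loss bound of order $\epsilon/(1-\alpha)$ [21], all for linear architectures. The projected equation also extends to convex sets [4]. For nonconvex architectures, such as neural networks, the nearest-point map need not be continuous, and temporal-difference learning can diverge [19]. The available guarantees are weaker in various ways. They concern local convergence [14] or networks close to their linearization [7], require approximate closure under the Bellman operator [16], enumerate the family under strong assumptions on the transitions [22], or have constants exponential in the horizon [25].

One can restore contraction by projecting onto the convex hull of the architecture. The result, however, may be an average of members that are all far from $Q^*$. Moreover, least squares over a convex hull is statistically suboptimal for competing with the best member, even in ordinary regression [13]. We instead charge a mixture a small penalty $\theta$ for the variance of its members. In the algorithm, this amounts to multiplying each temporal difference by $1/\theta$ before fitting, and averaging the fits.

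For $0<\theta<1-\alpha$, we obtain counterparts of all four parts of [20, Th. 2] for every compact, continuously parameterized architecture with a square-integrable envelope. The approximation factor is within $\sqrt2$ of that in (1) and tends to it as $\theta\to0$. The loss bound is $\epsilon/(1-\alpha)$, which is smaller than that in (1). At $\theta=1-\alpha$, individual members of the architecture attain the best factors possible for rules based on the law of one transition.

The price of this generality is computational. Our algorithm is not the incremental update of [20], and each of its steps is a least-squares fit, which can be hard for a nonconvex family. The convergence theorem assumes that the optimization errors vanish. The finite-sample theorem charges for them additively.

Section II develops the fixed-point theory and the lower bounds. Section III presents the algorithm and proves convergence. Section IV treats finite samples and imperfect fits, and Section V discusses the origins of the ideas used.

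## II. A HILBERT SPACE THEORY FOR NONLINEAR ARCHITECTURES

### A. Assumptions and Main Result

We consider a process $\{x_t\}$ in $\mathbb R^d$, a continuation reward $g$, a stopping reward $G$, and a discount factor $\alpha$. Our first assumption collects Assumptions 1–3 of [20].

*Assumption 1:* The process is stationary, ergodic, and Markov, with kernel $P$ and marginal law $\pi$. Also, $g,G\in L_2(\pi)$ and $\alpha\in(0,1)$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\pi)$. Relations between functions hold $\pi$-almost everywhere. The value of a stopping time $\tau$ is

$$J^\tau(x)=E\Big[\sum_{t<\tau}\alpha^tg(x_t)+\alpha^\tau G(x_\tau)\,\Big|\,x_0=x\Big],$$

where the last term is zero if $\tau=\infty$. For $Q\in L_2(\pi)$, define

$$FQ=g+\alpha P\max\{G,Q\},\qquad \tau(Q)=\min\{t\mid G(x_t)\ge Q(x_t)\}.$$

We use the following facts from [20, Th. 1, Lemmas 1 and 4]. The operator $P$ is nonexpansive on $L_2(\pi)$. The operator $F$ is an $\alpha$-contraction, and we denote its fixed point by $Q^*$. The stopping time $\tau(Q^*)$ is optimal and has value $J^*=\max\{G,Q^*\}$. We measure performance by

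$$\operatorname{loss}(Q)=E[J^*(x_0)]-E[J^{\tau(Q)}(x_0)].$$

The architecture is a family $\{f_r\mid r\in R\}$ of real functions of the state, which we call its *members*.

*Assumption 2:* The set $R$ is a compact metric space. The value $f_r(x)$ is Borel in $x$ and continuous in $r$, and $\sup_r|f_r|\in L_2(\pi)$.

Every finite subset of $L_2(\pi)$ qualifies. So does a neural network with Lipschitz activations and weights in a compact set, provided $\pi$ has a second moment. Let

$$\epsilon=\min_{r\in R}\|f_r-Q^*\|,$$

and let $r^\circ$ attain the minimum.

A *mixture* is a Borel probability measure $\mu$ on $R$. Its mean and variance are

$$f_\mu=\int f_r\,\mu(dr),\qquad V(\mu)=\int\|f_r-f_\mu\|^2\mu(dr).$$

For every $H\in L_2(\pi)$,

$$\int\|f_r-H\|^2\mu(dr)=\|f_\mu-H\|^2+V(\mu).\tag{2}$$

The set $\mathcal M$ of mixtures is compact and metrizable under weak convergence. By dominated convergence, $r\mapsto f_r$ and $\mu\mapsto f_\mu$ are continuous into $L_2(\pi)$. By (2), $V$ is continuous too.

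For $\theta\in[0,1)$ and $Y\in L_2(\pi)$, we replace projection by minimization over $\mathcal M$ of

$$\Psi_Y(\mu)=\|f_\mu-Y\|^2+\theta V(\mu).\tag{3}$$

In statistics this is known as the Q-aggregation criterion [8], a name unrelated to Q-functions. We call $\mu$ an *equilibrium* if it minimizes $\Psi_Y$ for $Y=Ff_\mu$.

**Theorem 1:** Let Assumptions 1 and 2 hold, and let $0\le\theta\le1-\alpha$.

1) All minimizers of $\Psi_Y$ have the same mean, denoted by $\Pi_\theta Y$. An equilibrium exists. If $\theta<1-\alpha$, then $\Pi_\theta F$ is a contraction, and its fixed point $\hat Q$ is the mean of every equilibrium.

2) Every equilibrium $\mu$ satisfies
$$\|f_\mu-Q^*\|\le\frac{\epsilon}{\sqrt{1-\alpha^2/(1-\theta)}}\le\frac{\epsilon}{\sqrt{1-\alpha}}.$$

3) Every equilibrium $\mu$ satisfies
$$\operatorname{loss}(f_\mu)\le\frac{\epsilon}{1-\alpha}.$$
If $\theta>0$, the same bound holds for the expected loss of the average of $m\ge1/\theta$ members drawn independently from $\mu$.

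4) If $\theta>0$, $\mu$ is an equilibrium, and $\bar r$ minimizes $\|f_r-Ff_\mu\|$, then
$$\int\|f_r-Q^*\|^2\mu(dr)\le\frac{\epsilon^2}{\theta},\qquad\|f_{\bar r}-Q^*\|^2\le\frac{(1+\alpha)\epsilon^2}{\theta}.$$

If the architecture is convex, any mixture can be replaced by a point mass with the same mean. Then $\Pi_\theta$ is the ordinary projection for every $\theta$, and Part 2) holds with its value at $\theta=0$. In particular, take $f_r=\Phi r$ on a closed ball containing $r^*$ and the weights of the best linear approximation. Then $\hat Q=\Phi r^*$, and Theorem 1 implies both bounds in (1).

### B. Preliminaries

Define

$$D_{\mu,Y}(r)=2\langle f_r-f_\mu,\,Y-f_\mu\rangle+\theta V(\mu)-\theta\|f_r-f_\mu\|^2.\tag{4}$$

The first lemma shows that this is the rate at which $\Psi_Y$ decreases as mass is moved to $r$. The lemma is algebraic, so it also holds for the empirical inner product used in Section IV.

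*Lemma 1:* For mixtures $\mu,\nu$, any $s\in[0,1]$, any $r$, and any $Y,H$,

$$\Psi_Y((1-s)\mu+s\nu)=\Psi_Y(\mu)-s\int D_{\mu,Y}\,d\nu+(1-\theta)s^2\|f_\nu-f_\mu\|^2\tag{5}$$

and

$$\|f_\mu-H\|^2+\theta V(\mu)+(1-\theta)\|f_\mu-f_r\|^2=\|f_r-H\|^2+2\langle f_\mu-f_r,\,Y-H\rangle+D_{\mu,Y}(r).\tag{6}$$

Moreover, if $\theta>0$ and $Z=f_\mu+(Y-f_\mu)/\theta$, then $D_{\mu,Y}(r)+\theta\|f_r-Z\|^2$ does not depend on $r$.

*Proof:* Applying (2) to $(1-s)\mu+s\nu$ with $H=f_\mu$ gives

$$V((1-s)\mu+s\nu)=(1-s)V(\mu)+s\int\|f_r-f_\mu\|^2\nu(dr)-s^2\|f_\nu-f_\mu\|^2.$$

Multiplying by $\theta$ and adding the expansion of $\|f_\mu-Y+s(f_\nu-f_\mu)\|^2$ yields (5).

For (6), put $v=f_\mu-f_r$ and $e=f_\mu-H$. Then

$$D_{\mu,Y}(r)=2\langle v,e\rangle-2\langle v,Y-H\rangle+\theta V(\mu)-\theta\|v\|^2,$$

and we substitute $2\langle v,e\rangle=\|v\|^2+\|e\|^2-\|f_r-H\|^2$.

Finally, expanding the square gives $D_{\mu,Y}(r)+\theta\|f_r-Z\|^2=\theta V(\mu)+\|Y-f_\mu\|^2/\theta$. □

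The next lemma takes the place of the nonexpansiveness of projections.

*Lemma 2:* A mixture $\mu$ minimizes $\Psi_Y$ if and only if $D_{\mu,Y}(r)\le0$ for all $r$. If $\mu$ minimizes $\Psi_Y$ and $\mu'$ minimizes $\Psi_{Y'}$, then

$$\|f_\mu-f_{\mu'}\|\le\frac{\|Y-Y'\|}{1-\theta}.$$

*Proof:* Necessity follows from (5) with $\nu$ the point mass $\delta_r$ and $s\downarrow0$. Sufficiency follows from (5) with $s=1$. For the last claim, let $v=f_{\mu'}-f_\mu$. By (2) and (4),

$$0\ge\int D_{\mu,Y}\,d\mu'+\int D_{\mu',Y'}\,d\mu=2(1-\theta)\|v\|^2-2\langle v,Y'-Y\rangle.$$

The Cauchy–Schwarz inequality completes the proof. □

We now introduce one quantity that controls both approximation error and loss. Let $h_Q(x)$ be the distance from $Q(x)$ to the interval $I(x)=[Q^*(x),J^*(x)]$. The map $q\mapsto\max\{G(x),q\}$ is 1-Lipschitz and equals $J^*(x)$ on $I(x)$. Hence

$$|\max\{G,Q\}-J^*|\le h_Q\le|Q-Q^*|,\tag{7}$$

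and so $\|FQ-Q^*\|\le\alpha\|h_Q\|$. Define

$$\ell(x,q)=(q-Q^*(x))^2-\alpha\operatorname{dist}(q,I(x))^2$$

and

$$\mathcal E(Q)=E[\ell(x_0,Q(x_0))]=\|Q-Q^*\|^2-\alpha\|h_Q\|^2.$$

The functional $\mathcal E$ is continuous on $L_2(\pi)$.

*Lemma 3:* For every $Q\in L_2(\pi)$,

$$\|Q-Q^*\|^2\le\frac{\mathcal E(Q)}{1-\alpha},\qquad\operatorname{loss}(Q)\le\frac{\sqrt{\mathcal E(Q)}}{1-\alpha}.$$

*Proof:* Write $\ell$ for $\ell(x,Q(x))$. By (7), $\ell\ge(1-\alpha)(Q-Q^*)^2$, which gives the first bound.

Let $U=J^*-J^{\tau(Q)}$. Where $G\ge Q$, we have $U=(Q^*-G)^+\le|Q-Q^*|$, so $U^2\le\ell/(1-\alpha)$.

Where $G<Q$, the Markov property gives $U=\Delta+\alpha PU$ with $\Delta=J^*-Q^*$. If $\Delta>0$ at such a state, then $J^*=G<Q$, so $Q-Q^*=\Delta+h_Q$ and $\Delta^2\le\ell$. The last inequality is trivial if $\Delta=0$. By convexity of the square,

$$U^2\le\frac{\Delta^2}{1-\alpha}+\alpha(PU)^2\le\frac{\ell}{1-\alpha}+\alpha(PU)^2.$$

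The outer inequality therefore holds in both regions. Integrating it and using $\|PU\|\le\|U\|$ gives $(1-\alpha)^2\|U\|^2\le\mathcal E(Q)$. Finally, $\operatorname{loss}(Q)=E[U(x_0)]\le\|U\|$. □

*Lemma 4:* Each function $\ell(x,\cdot)$ is convex. If $\tilde Q$ is the average of $m$ members drawn independently from $\mu$, and $E_\mu$ denotes expectation over the draws, then

$$\ell(x,f_\mu(x))\le E_\mu[\ell(x,\tilde Q(x))]\le\ell(x,f_\mu(x))+\frac1m\int(f_r(x)-f_\mu(x))^2\mu(dr).\tag{8}$$

*Proof:* The function $\ell(x,\cdot)$ is continuously differentiable, with second derivative $2$ inside $I(x)$ and $2(1-\alpha)$ outside. It is therefore convex, and at any $q$ it exceeds its tangent at $f_\mu(x)$ by at most $(q-f_\mu(x))^2$. Set $q=\tilde Q(x)$ and take expectations. □

### C. Proof of Theorem 1

Minimizers of $\Psi_Y$ exist by compactness. By Lemma 2, they share one mean, and $\Pi_\theta F$ has Lipschitz constant at most $\alpha/(1-\theta)$. If $\theta<1-\alpha$, this operator has a unique fixed point $\hat Q$, and the equilibria are exactly the minimizers of $\Psi_{F\hat Q}$. For $\theta=1-\alpha$, take a limit point of equilibria for parameters increasing to $1-\alpha$. The inequalities $D_{\mu,Ff_\mu}(r)\le0$ pass to the limit, so this point is an equilibrium. This proves Part 1).

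Now let $\mu$ be an equilibrium. Write $Y=Ff_\mu$, $e=f_\mu-Q^*$, $h=h_{f_\mu}$, and $V=V(\mu)$. Set $c=\alpha^2/(1-\theta)$, and note that $c\le\alpha\le1-\theta$. With $v=f_\mu-f_{r^\circ}$,

$$2\langle v,Y-Q^*\rangle\le2\alpha\|v\|\|h\|\le(1-\theta)\|v\|^2+c\|h\|^2.$$

Apply (6) with $H=Q^*$ and $r=r^\circ$. Since $D_{\mu,Y}(r^\circ)\le0$, we obtain

$$\|e\|^2+\theta V\le\epsilon^2+c\|h\|^2.\tag{9}$$

Part 2) follows because $\|h\|\le\|e\|$. Since $c\le\alpha$, (9) also gives $\mathcal E(f_\mu)+\theta V\le\epsilon^2$. By (8), $E_\mu[\mathcal E(\tilde Q)]\le\epsilon^2$ whenever $m\ge1/\theta$. Lemma 3 and Jensen's inequality now give Part 3).

Since $1-c\ge\theta$, (9) yields $\theta(\|e\|^2+V)\le\epsilon^2$. By (2), this is the first bound of Part 4).

For the second bound, let $a=f_{\bar r}-f_\mu$ and $k=2\langle a,f_\mu-Y\rangle$. The choice of $\bar r$ and (2) imply $\|f_{\bar r}-Y\|^2\le\|f_\mu-Y\|^2+V$. This inequality and $D_{\mu,Y}(\bar r)\le0$ read, respectively,

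$$\|a\|^2+k\le V,\qquad\theta V-\theta\|a\|^2-k\le0.$$

Adding them shows that $\|a\|^2\le V$. Therefore

$$\begin{aligned}\|f_{\bar r}-Q^*\|^2&=\|e\|^2+\|a\|^2+k+2\langle a,Y-Q^*\rangle\\&\le\|e\|^2+V+2\alpha\sqrt V\,\|e\|\\&\le(1+\alpha)(\|e\|^2+V)\le\frac{(1+\alpha)\epsilon^2}{\theta}.\qquad\square\end{aligned}$$

### D. On the Optimality of the Constants

For a finite parameter set $R$, a *one-transition rule* chooses a mixture as a function of $\alpha$ and the joint law of

$$\big((f_r(x_0))_{r\in R},\ (f_r(x_1))_{r\in R},\ g(x_0),\ G(x_1)\big).$$

This is the information from which the projected equation of [20] is formed. Rules that use longer segments of the trajectory, or other functions of the state, are not covered by the next theorem.

**Theorem 2:** Fix $\alpha$, and consider all problems satisfying Assumptions 1 and 2 with $R$ finite. The smallest constant $C$ for which some one-transition rule always returns

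1) a mixture with $\|f_\mu-Q^*\|\le C\epsilon$ is $1/\sqrt{1-\alpha^2}$;

2) a mixture with $\int\|f_r-Q^*\|^2\mu(dr)\le C^2\epsilon^2$ is $1/\sqrt{1-\alpha}$;

3) a point mass $\delta_r$ with $\|f_r-Q^*\|\le C\epsilon$ is $\sqrt{(1+\alpha)/(1-\alpha)}$.

*Proof:* The given law determines all inner products $\langle f_r,f_{r'}\rangle$ and $\langle f_r,Ff_\mu\rangle$. It therefore determines the equilibria and the minimizers $\bar r$. Theorem 1 then provides the upper bounds, with $\theta=0$ in Part 1) and $\theta=1-\alpha$ in Parts 2) and 3).

For the lower bounds, let $\{z_t\}$ be the stationary centered Gaussian process with $E[z_sz_t]=\alpha^{|s-t|}$. The process $x_t=(z_t,z_{t+1})$ is ergodic and Markov. For $\lambda>0$ and $\sigma\in\{-1,1\}$, take $R=\{-1,1\}$ and

$$g(z,z')=z-\alpha z',\qquad G(z,z')=-|z|,\qquad f_r(z,z')=\sigma\lambda rz'.$$

The function $(z,z')\mapsto z$ is fixed by $F$, so it is $Q^*$. Hence $\epsilon^2=1+\lambda^2-2\alpha\lambda$.

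The rule sees only the law of $(\sigma\lambda z_1,\ \sigma\lambda z_2,\ z_0-\alpha z_1,\ -|z_1|)$. The variable $z_0-\alpha z_1$ is uncorrelated with $z_1$ and $z_2$, and thus independent of them. The law of $(z_1,z_2)$ is symmetric. Consequently, the rule returns the same $\mu$ for both values of $\sigma$.

Let $u=\int r\,\mu(dr)$, and choose $\sigma$ so that $\sigma u\le0$. Then

$$\|f_\mu-Q^*\|^2=1+\lambda^2u^2+2\alpha\lambda|u|,\qquad\int\|f_r-Q^*\|^2\mu(dr)=1+\lambda^2+2\alpha\lambda|u|.$$

With $\lambda=\alpha$, the first quantity is at least $1=\epsilon^2/(1-\alpha^2)$. With $\lambda=1$, the second is at least $2=\epsilon^2/(1-\alpha)$. If in addition $\mu$ is a point mass, the second equals $2+2\alpha=\epsilon^2(1+\alpha)/(1-\alpha)$. □

## III. AN APPROXIMATION SCHEME

Theorem 1 is stated in terms of $P$ and $\pi$. We now show how to compute its solution from one simulated trajectory, using only least-squares fits of single members.

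### A. The Approximation Algorithm

For a function $Q$, let

$$y_s(Q)=g(x_s)+\alpha\max\{G(x_{s+1}),Q(x_{s+1})\},$$

so that $y_s(Q)-Q(x_s)$ is the usual temporal difference. Fix $\theta>0$, and start from an arbitrary member $Q_1=f_{r_0}$. At time $t\ge1$, choose $r_t$ to minimize, to within a tolerance $\zeta_t$,

$$\frac1t\sum_{s=0}^{t-1}\Big(f_r(x_s)-Q_t(x_s)-\frac{y_s(Q_t)-Q_t(x_s)}{\theta}\Big)^2.\tag{10}$$

Then set

$$Q_{t+1}=Q_t+\gamma_t(f_{r_t}-Q_t).\tag{11}$$

The averaging in (11) is over functions, not parameters. Thus $Q_t=f_{\mu_t}$, where $\mu_1=\delta_{r_0}$ and $\mu_{t+1}=(1-\gamma_t)\mu_t+\gamma_t\delta_{r_t}$. If a single member is wanted, let $\bar r_t$ be an ordinary fit: a minimizer, to within $\zeta_t$, of (10) with $\theta$ replaced by one.

*Assumption 3:* The step sizes satisfy $\gamma_t\in(0,1]$, $\gamma_t\to0$, and $\sum_t\gamma_t=\infty$. The tolerances satisfy $\zeta_t\to0$.

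The following theorem is our counterpart of [20, Th. 2].

**Theorem 3:** Let Assumptions 1–3 hold, and let $0<\theta\le1-\alpha$. The following statements hold with probability one.

1) Every limit point of $\{\mu_t\}$ is an equilibrium.

2) If $\theta<1-\alpha$, then $Q_t$ converges in $L_2(\pi)$ to the unique solution $\hat Q$ of $\Pi_\theta FQ=Q$.

3) The approximations satisfy
$$\limsup_{t\to\infty}\|Q_t-Q^*\|\le\frac{\epsilon}{\sqrt{1-\alpha^2/(1-\theta)}}.$$

4) Their stopping times satisfy
$$\limsup_{t\to\infty}\operatorname{loss}(Q_t)\le\frac{\epsilon}{1-\alpha}.$$

5) The individual fits satisfy
$$\limsup_{t\to\infty}\int\|f_r-Q^*\|^2\mu_t(dr)\le\frac{\epsilon^2}{\theta},\qquad\limsup_{t\to\infty}\|f_{\bar r_t}-Q^*\|^2\le\frac{(1+\alpha)\epsilon^2}{\theta}.$$

With $\theta=1-\alpha$, the constants in Part 5) are those of Theorem 2.

### B. Preliminaries

We quote a uniform ergodic theorem. It is Birkhoff's theorem for random variables with values in the separable Banach space $C(S)$; see [12, Sec. 4.2].

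*Lemma 5:* Let $\{\xi_t\}$ be stationary and ergodic, and let $S$ be a compact metric space. Let $\psi(\xi,a)$ be measurable in $\xi$ and continuous in $a\in S$, with $E[\sup_a|\psi(\xi_0,a)|]<\infty$. Then, almost surely, $t^{-1}\sum_{s<t}\psi(\xi_s,a)\to E[\psi(\xi_0,a)]$ uniformly in $a$.

The fits $f_{r_t}$ need not converge, and they need not depend continuously on $Q_t$. The next lemma handles such iterations. It is a Hilbert space form of the best-response argument of [10], combined with the interpolation method of [3].

*Lemma 6:* Let $\mathcal K$ be a compact convex subset of a real Hilbert space. Let $A$ be a Lipschitz map from $\mathcal K$ into that space such that $\langle A(p)-A(p'),p-p'\rangle\ge0$ for all $p,p'$. Define

$$M(p)=\min_{q\in\mathcal K}\langle A(p),q\rangle,\qquad W(p)=\langle A(p),p\rangle-M(p).$$

Suppose that $p_1,q_t\in\mathcal K$ and $p_{t+1}=p_t+\gamma_t(q_t-p_t)$, with step sizes as in Assumption 3. If $\langle A(p_t),q_t\rangle-M(p_t)\to0$, then $W(p_t)\to0$.

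*Proof:* Let $s_t=\sum_{i<t}\gamma_i$. Let $p(s)$ be the piecewise linear path with $p(s_t)=p_t$, and let $q(s)=q_t$ on $[s_t,s_{t+1})$. The path $p$ is Lipschitz and stays in $\mathcal K$. Since $\gamma_t\to0$, as $s\to\infty$ we have

$$\dot p(s)=q(s)-p(s)+o(1),\qquad\langle A(p(s)),q(s)\rangle=M(p(s))+o(1).\tag{12}$$

Fix $T>0$, and choose times $t_j\to\infty$ along which $W(p_t)$ tends to its limit superior. By the Arzelà–Ascoli theorem, we may assume that the shifted paths $s\mapsto p(s_{t_j}-T+s)$ converge uniformly on $[0,T]$ to a Lipschitz path $\bar p$.

Let $0\le a<b\le T$. By the first relation in (12), the averages over $[a,b]$ of the shifted paths $q$ converge to

$$q_{a,b}=\frac1{b-a}\Big(\bar p(b)-\bar p(a)+\int_a^b\bar p(s)\,ds\Big),$$

which therefore lies in $\mathcal K$. By the second relation and the Lipschitz continuity of $A$, $M$, and $\bar p$,

$$\langle A(\bar p(a)),q_{a,b}\rangle\le M(\bar p(a))+C(b-a),$$

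where $C$ does not depend on $a$ or $b$.

Lipschitz paths in a Hilbert space are differentiable almost everywhere. Let $a\in(0,T)$ be a point at which $\bar p$, $A\circ\bar p$, and $M\circ\bar p$ are differentiable, with derivatives $p'$, $A'$, and $M'$. Letting $b\downarrow a$ shows that $\bar q=\bar p(a)+p'$ lies in $\mathcal K$ and attains $M(\bar p(a))$.

The nonnegative function $s\mapsto\langle A(\bar p(s)),\bar q\rangle-M(\bar p(s))$ vanishes at $a$, so $M'=\langle A',\bar q\rangle$. Monotonicity of $A$ gives $\langle A',p'\rangle\ge0$. Hence

$$(W\circ\bar p)'(a)=\langle A',\bar p(a)-\bar q\rangle+\langle A(\bar p(a)),p'\rangle=-\langle A',p'\rangle-W(\bar p(a))\le-W(\bar p(a)).$$

It follows that

$$\limsup_{t\to\infty}W(p_t)=W(\bar p(T))\le e^{-T}\max_{\mathcal K}W.$$

Since $T$ is arbitrary and $W\ge0$, the lemma follows. □

### C. Proof of Theorem 3

Replace $Q_t$ by $f_\mu$ in the summand of (10). The result is a function of the transition $(x_s,x_{s+1})$ that is continuous in $(r,\mu)\in R\times\mathcal M$. It has an integrable envelope by Assumptions 1 and 2. Conditioning on $x_s$ shows that its expectation is

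$$\|f_r-f_\mu-(Ff_\mu-f_\mu)/\theta\|^2$$

plus a term that does not depend on $r$. The same statements hold with $\theta$ replaced by one. Fix a sample path on which the conclusion of Lemma 5 holds in both cases. Since $\zeta_t\to0$, the last assertion of Lemma 1 gives

$$\max_rD_{\mu_t,FQ_t}(r)-D_{\mu_t,FQ_t}(r_t)\to0.\tag{13}$$

We apply Lemma 6 in $L_2(\pi)\times\mathbb R$. Define

$$p(\mu)=\Big(f_\mu,\ \int\|f_r\|^2\mu(dr)\Big),\qquad A(Q,a)=\big(2(1-\theta)Q-2FQ,\ \theta\big).$$

The map $p$ is affine and continuous, so $\mathcal K=p(\mathcal M)$ is compact and convex. The map $A$ is Lipschitz, and

$$\langle A(Q,a)-A(Q',a'),(Q,a)-(Q',a')\rangle\ge2(1-\theta-\alpha)\|Q-Q'\|^2\ge0.$$

Expanding, and using (2) with $H=0$, gives

$$\langle A(p(\mu)),\,p(\mu)-p(\delta_r)\rangle=D_{\mu,Ff_\mu}(r).$$

Thus $W(p(\mu))=\max_rD_{\mu,Ff_\mu}(r)$. By (13), the sequences $p_t=p(\mu_t)$ and $q_t=p(\delta_{r_t})$ satisfy the hypotheses of Lemma 6. Hence $W(p(\mu_t))\to0$, and Part 1) follows from continuity and Lemma 2.

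The remaining parts follow by passing to convergent subsequences in the compact space $\mathcal M\times R$. If $\theta<1-\alpha$, every limit point of $\{\mu_t\}$ has mean $\hat Q$, which proves Part 2). Part 3) and the first bound of Part 5) follow from Theorem 1 and continuity.

By (9), every equilibrium satisfies $\mathcal E(f_\mu)\le\epsilon^2$. Therefore $\limsup_t\mathcal E(Q_t)\le\epsilon^2$, and Lemma 3 gives Part 4).

Finally, let $(\mu,\bar r)$ be a limit point of $(\mu_t,\bar r_t)$. By uniform convergence, $\bar r$ minimizes $\|f_r-Ff_\mu\|$. Part 4) of Theorem 1 gives the second bound of Part 5). □

### D. On the Importance of Amplification

Averaging alone does not suffice. Consider one state, the two members $f_0=0$ and $f_1=1$, and rewards $G=-1$ and $g\ge0$. Then $Q^*=g/(1-\alpha)$, and an exact fit in (10) selects the member nearest to

$$Q_t+\frac{1-\alpha}{\theta}(Q^*-Q_t).$$

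If $\theta>1-\alpha$ and $Q^*=1/2$, the algorithm stays at whichever member it starts from. The threshold $1-\alpha$ for a unique limit therefore cannot be increased.

If $\theta>2(1-\alpha)$ and $Q^*=0$, the algorithm started at $f_1$ stays there, although $\epsilon=0$. No bound proportional to $\epsilon$ is then possible. When $\alpha>1/2$, this covers ordinary fitted Q-iteration ($\theta=1$), with or without averaging.

## IV. FINITE SAMPLES AND IMPERFECT FITS

We next consider a fixed trajectory $x_0,\dots,x_n$ and a fitting routine that need not find global minima. To count the fits, we freeze the targets in stages.

### A. Problem Formulation and Main Result

*Assumption 4:* The set $R$ has $N<\infty$ elements, and $|f_r|,|G|,|Q^*|\le B$.

An architecture whose parameters occupy $k$ bits has $N\le2^k$. When $g=0$, the bound on $Q^*$ follows from the bound on $G$.

We measure dependence by

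$$\beta(b)=\int\|P^b(x,\cdot)-\pi\|_{\mathrm{TV}}\,\pi(dx).$$

For example, the 100-day price window process of [20, Sec. IV] has $\beta(100)=0$.

Identify a function with its vector of values at $x_0,\dots,x_{n-1}$, and let $\langle u,v\rangle_n=n^{-1}\sum_{t<n}u_tv_t$. Let $V_n$, $\Psi^n$, $D^n$, and $\mathcal E_n$ denote the earlier quantities computed with this inner product.

Fix $\eta\in(0,B^2]$, and set

$$\theta=\tfrac23(1-\alpha),\qquad s=\frac{\eta}{8B^2},\qquad K=\Big\lceil\frac{4B^2}{\eta}\Big\rceil.$$

Start from a point mass $\nu_0$. In stage $k=1,\dots,K$, let $Y=(y_t(f_{\nu_{k-1}}))_{t<n}$ and $\mu=\nu_{k-1}$, and repeat the following steps.

1) Fit a member $f_r$ to $Z=f_\mu+(Y-f_\mu)/\theta$.

2) If $D^n_{\mu,Y}(r)>\eta$, replace $\mu$ by $(1-s)\mu+s\delta_r$. Otherwise, set $\nu_k=\mu$ and end the stage.

The output is $\bar Q=K^{-1}\sum_{k=1}^Kf_{\nu_k}$.

Let $\zeta\ge0$ be any number such that every fit made during the run satisfies

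$$\|f_r-Z\|_n^2\le\|f_{r^\circ}-Z\|_n^2+\zeta.\tag{14}$$

The routine is thus compared only with the single member $f_{r^\circ}$. Exact least squares gives $\zeta=0$.

**Theorem 4:** Let Assumptions 1, 2, and 4 hold. Let $b$ divide $n$, let $\rho\in(0,1)$, and put $L=\log(3bN/\rho)$.

1) Almost surely, the procedure makes at most $1285(B^2/\eta)^3$ fits.

2) With probability at least $1-\rho-n\beta(b)$,
$$\|\bar Q-Q^*\|\le\frac{\bar\epsilon}{\sqrt{1-\alpha}},\qquad\operatorname{loss}(\bar Q)\le\frac{\bar\epsilon}{1-\alpha},$$
where
$$\bar\epsilon^{\,2}=4\epsilon^2+\frac{60B^2bL}{(1-\alpha)n}+4\eta+2\theta\zeta.$$

The statistical term in $\bar\epsilon^{\,2}$ is of order $(\log N)/n$, although the output ranges over the convex hull of the architecture.

### B. Proof of Theorem 4

Since $g=Q^*-\alpha PJ^*$, we have $|g|\le2B$ and $|Y_t|\le3B$. By (2), $0\le\Psi_Y^n\le16B^2$. By (5), each update of $\mu$ lowers $\Psi^n_Y$ by at least $s\eta-4B^2s^2=\eta^2/(16B^2)$. A stage therefore uses at most $257B^4/\eta^2$ fits. Since $K\le5B^2/\eta$, Part 1) follows.

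For Part 2), we first control the noise in the targets. Let $w_t=\alpha(J^*(x_{t+1})-(PJ^*)(x_t))$. Given $x_0,\dots,x_t$, this variable has mean zero and lies in an interval of length at most $2B$. By Hoeffding's lemma, for any bounded function $v$ and any $\lambda>0$,

$$E\exp\Big(\lambda\sum_{t<n}v(x_t)w_t-\frac{\lambda^2B^2}{2}\sum_{t<n}v(x_t)^2\Big)\le1.$$

Take $\lambda=\theta/(2B^2)$ and $v=f_r-f_{r^\circ}$. By Markov's inequality and a union bound, except with probability $\rho/3$,

$$2\langle f_r-f_{r^\circ},w\rangle_n\le\frac\theta2\|f_r-f_{r^\circ}\|_n^2+\frac{6B^2L}{(1-\alpha)n}\quad\text{for all }r.\tag{15}$$

We next compare sample averages with expectations. A random variable $X\in[0,M]$ with mean $a$ satisfies $Ee^{X/M}\le e^{2a/M}$ and $Ee^{-X/M}\le e^{-a/(2M)}$, by convexity. Thus, for the average $\bar X$ of $n/b$ independent copies and any $z>0$, each of the inequalities

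$$\bar X\le2a+\frac{Mbz}{n},\qquad a\le2\bar X+\frac{2Mbz}{n}$$

fails with probability at most $e^{-z}$.

Split $x_0,\dots,x_{n-1}$ into $b$ subsamples according to the time index modulo $b$. Each subsample is within total variation distance $(n/b)\beta(b)$ of an independent sample from $\pi$. This follows by replacing its transitions with independent draws one at a time, starting from the last.

Let $m=\lceil2/\theta\rceil\le4/(1-\alpha)$ and $M=4B^2$. On each subsample, apply the first inequality to $(f_{r^\circ}-Q^*)^2$ with $z=L$. Apply the second, with $z=mL$, to $\ell(x,\tilde Q(x))$ for each of the at most $N^m$ averages $\tilde Q$ of $m$ members. The total failure probability is at most

$$be^{-L}+bN^me^{-mL}+n\beta(b)\le\frac{2\rho}{3}+n\beta(b).$$

Outside this event, averaging over the subsamples gives

$$\|f_{r^\circ}-Q^*\|_n^2\le2\epsilon^2+\frac{4B^2bL}{n}\tag{16}$$

and $\mathcal E(\tilde Q)\le2\mathcal E_n(\tilde Q)+8B^2bmL/n$ for all such $\tilde Q$. Draw $\tilde Q$ from an arbitrary mixture $\mu$ and use both sides of (8). We obtain, simultaneously for all $\mu$,

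$$\mathcal E(f_\mu)\le2\Big(\mathcal E_n(f_\mu)+\frac\theta2V_n(\mu)\Big)+\frac{32B^2bL}{(1-\alpha)n}.\tag{17}$$

Assume now that (15)–(17) hold, and consider stage $k$. Write $h_k=h_{f_{\nu_k}}$ and $v=f_{\nu_k}-f_{r^\circ}$. The termination test, (14), and Lemma 1 give

$$D^n_{\nu_k,Y}(r^\circ)\le\eta+\theta\zeta.$$

The targets satisfy $Y-Q^*=w+\alpha u$, where $|u_t|\le h_{k-1}(x_{t+1})\le2B$ by (7). Shifting the time index by one gives $\|u\|_n^2\le\|h_{k-1}\|_n^2+4B^2/n$. Hence

$$2\alpha\langle v,u\rangle_n\le\alpha\|v\|_n^2+\alpha\|h_{k-1}\|_n^2+\frac{4B^2}{n}.$$

Integrating (15) against $\nu_k$ and using (2) gives

$$2\langle v,w\rangle_n\le\frac\theta2\big(\|v\|_n^2+V_n(\nu_k)\big)+\frac{6B^2L}{(1-\alpha)n}.$$

Insert these three bounds in (6), with $H=Q^*$ and $r=r^\circ$. The terms in $\|v\|_n^2$ cancel because $1-\theta=\alpha+\theta/2$. Since $L\ge1$,

$$\|f_{\nu_k}-Q^*\|_n^2-\alpha\|h_{k-1}\|_n^2+\frac\theta2V_n(\nu_k)\le\|f_{r^\circ}-Q^*\|_n^2+\frac{10B^2L}{(1-\alpha)n}+\eta+\theta\zeta.$$

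Average over $k$. Replacing $h_{k-1}$ by $h_k$ costs at most $4B^2/K\le\eta$. Together with (16), this yields

$$\frac1K\sum_{k=1}^K\Big(\mathcal E_n(f_{\nu_k})+\frac\theta2V_n(\nu_k)\Big)\le2\epsilon^2+\frac{14B^2bL}{(1-\alpha)n}+2\eta+\theta\zeta.$$

By (17) and the convexity of $\mathcal E$, we conclude that $\mathcal E(\bar Q)\le\bar\epsilon^{\,2}$. Lemma 3 completes the proof. □

## V. CONCLUSION

Convergence to a unique limit, with error and loss proportional to the best approximation error of $Q^*$, does not require a linear architecture. For a compact architecture satisfying Assumption 2, it is enough to be able to solve least-squares problems over it. The variance penalty raises the Lipschitz bound of the projection from $1$ to $1/(1-\theta)$, and discounting absorbs this increase when $\theta<1-\alpha$.

Several ingredients come from earlier work. The use of $L_2(\pi)$ and the contraction property of $F$ are due to Tsitsiklis and Van Roy [20]. The criterion (3), its greedy minimization, and the use of its variance term to absorb noise come from the theory of aggregation in regression [8]. Lemma 4 is a form of Maurey's sampling argument [17], and the subsampling in Section IV is a standard blocking device [23]. The iteration in Lemma 6 is the generalized fictitious play of Hammond [9], analyzed here along the lines of [3] and [10].

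For an unconstrained linear architecture, (10) and (11) reduce to a least-squares Q-learning iteration of the kind studied by Yu and Bertsekas [24]. Averaged approximations [2], boosted fits of Bellman residuals [18], and over-relaxed tabular updates [11] have each been used in reinforcement learning. Theorem 2 follows lower bounds for linear architectures in [1] and [15]. Its separation between mixtures and single members parallels one found in density estimation [6].

Two questions remain open here. We have no convergence rate for the single-loop iteration (11). We also do not know the exact counterparts of the constants in Theorem 2 for rules that use entire trajectories.
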